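# Is the Policy Mismatch Bias Real? The Minimax Error of a Replay Buffer under Action-Lipschitz Q Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan and Ramadge bound the policy evaluation error of a replay buffer by a Bellman error, a Wasserstein bias and a variance. The only regularity they require is that Q functions are Lipschitz in the action. We ask how much of this bias is unavoidable.

For every fixed collection of behavior policies, we show that the bias-variance trade-off becomes minimax, up to a factor depending only on the discount $\gamma$, once weights may vary along a trajectory. For a deterministic actor with $d$-dimensional exploration noise, the minimax error from $N$ episodes has order
$$\sqrt{\log N}\,\exp\Big(-\sqrt{\tfrac2d\log\tfrac1\gamma\,\log N}\Big),$$
and we find its exact leading constant. The same function gives a sharp Bellman-error bound with neither a bias term nor a concentration coefficient. The bias does persist if action densities are unknown, or if $\log N\ll d/(1-\gamma)$.

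## 1 Introduction

An off-policy actor-critic algorithm evaluates a policy from trajectories generated by other policies. Most guarantees for this task assume that the data cover the states visited by the evaluated policy. Fan and Ramadge (2021) avoid this assumption by taking Q functions to be Lipschitz in the action. The price is a bias of order $LW_1/(1-\gamma)$, where $L$ is the Lipschitz constant and $W_1$ is the mean distance to the buffer's averaged behavior policy. They then compare sampling strategies through a bound that assigns one weight to each episode.

Suppose that every episode is played by the same deterministic actor with the same exploration noise. Then neither reweighting the episodes nor collecting more of them changes the bias. Is this a limitation of the data, or of the analysis?

Our answer has three parts.

- **The trade-off is the right one, if optimized over more weights.** With one weight per trajectory prefix, the best bias plus variance characterizes the minimax error (Theorem 1).
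- **With exploration noise, the bias can be removed.** We determine the minimax error (Theorem 2) and the best bound in terms of the Bellman error (Theorem 3), both up to a factor $1+o(1)$. They tend to zero more slowly than any power.
- **Removal needs logged action densities and a very large buffer.** Without either, the bias of Fan and Ramadge is unavoidable (Propositions 1 and 2).

None of the results assumes state coverage, smoothness in the state, or a parametric model.

## 2 Preliminaries

### 2.1 Reinforcement learning

The MDP has a standard Borel state space, a closed action set $\mathcal A\subset\mathbb R^d$, an initial law $\rho_0$, a transition kernel $T$ and a discount $\gamma\in(0,1)$. The reward $R_i\in[0,r^{\max}]$ is drawn from a law determined by $(s_i,a_i)$. Put $Q^{\max}=r^{\max}/(1-\gamma)$.

The target policy $\pi$ has value functions $Q^\pi,V^\pi$, Bellman operator $\mathcal B^\pi$, and return $J=\mathbb E_{\rho_0}V^\pi$. Throughout we assume:

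**(L)** For every $s$, the function $Q^\pi(s,\cdot)$ is $L$-Lipschitz.

### 2.2 The replay buffer and its behavior policy

The buffer holds one infinite trajectory from each of $\pi^1,\dots,\pi^N$. Until Section 5, the policies are fixed and the trajectories are independent.

Write $x_i=(s_0,a_0,\dots,s_i)$. The *unrolled MDP* has these histories as its states. Let $\mathbb P^D$ be the law of a uniformly chosen episode, and let $\pi^D(\cdot|x_i)$ be the conditional law of $a_i$ under $\mathbb P^D$. On the unrolled MDP, $\pi^D$ is the averaged behavior policy of Fan and Ramadge.

### 2.3 The construction of surrogate policies

Weights $w_i=w_i(x_i,a_i)\ge0$ are *admissible* if
$$\mathbb E^D[w_i\mid x_i]\le w_{i-1}\quad\text{for all }i\ge0,\qquad w_{-1}=1 .$$
They make the buffer imitate the surrogate policy $w_i\pi^D/w_{i-1}$. Any missing mass is the probability that the surrogate stops.

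Let $\mathcal F$ be the set of bounded $L$-Lipschitz functions $f\le Q^{\max}$ on $\mathcal A$. For finite measures $\alpha,\beta$, define
$$\mathsf d(\alpha,\beta)=\sup_{f\in\mathcal F}\Big(\int f\,d\alpha-\int f\,d\beta\Big).$$
For two probability measures, this is $LW_1(\alpha,\beta)$ by Kantorovich–Rubinstein duality. Stopping costs $\mathsf d(\alpha,0)=Q^{\max}\alpha(\mathcal A)$. The bias and the sampling error of $w$ are
$$B(w)=\sum_{i\ge0}\gamma^i\,\mathbb E^D\,\mathsf d\big(w_{i-1}\pi(\cdot|s_i),\,w_i\pi^D(\cdot|x_i)\big),$$
$$S(w)=\kappa\Big(\sum_{i\ge0}\gamma^{2i}\,\mathbb E^Dw_i^2\Big)^{1/2},\qquad \kappa^2=\frac{2r^{\max}Q^{\max}}{N}.$$

**Lemma 1.** *For admissible $w$, the estimator $\hat J_w=N^{-1}\sum_e\sum_i\gamma^iw_i(x_i^e,a_i^e)R_i^e$ satisfies*
$$\mathbb E|\hat J_w-J|\le B(w)+S(w).$$

Episode weights $v_1,\dots,v_N$ with sum one are a special case. Take $w_i=\mathbb E^D[Nv_e\mid x_i,a_i]$, where $e$ is the chosen episode. Then $B(w)$ is $L/(1-\gamma)$ times the mean Wasserstein distance to the weighted behavior policy, and Jensen's inequality gives $S(w)\le Q^{\max}(2\sum_ev_e^2)^{1/2}$. These are the two quantities that Fan and Ramadge compare.

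## 3 Related work

Two lines of work are closest.

**Evaluation without overlap.** Kernel smoothing of deterministic policies appears in Kallus and Zhou (2018), Kallus and Uehara (2020), and Lee et al. (2024). The finite-horizon rates of Kallus and Uehara deteriorate with the horizon unless marginal density ratios are used. Tang et al. (2020) assume Lipschitz continuity in both state and action, and bound the error by a covering radius. Mehrabi and Wager (2024) obtain polynomial rates from tail conditions on the distribution ratio. We know of no earlier minimax rate for discounted evaluation under (L) and action noise alone.

Rates of the form $\exp(-c\sqrt{\log n})$ do occur in continuous-action planning (Buşoniu et al., 2018). They also arise from small-ball probabilities in functional regression (Mas, 2012). The geometry behind our rate is similar.

**Minimax weighting.** The duality between linear estimators and two-point lower bounds is classical (Donoho, 1994). For one-step problems, Armstrong and Kolesár (2021) treat Lipschitz classes, and Ma et al. (2022) characterize the minimax error in bandits. Uehara et al. (2020) learn weights against a class of Q functions, and Jiang and Li (2016) use tree MDPs for Cramér–Rao bounds.

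Our additional step is a pruning argument. It shows that nonnegative weights coming from a policy suffice in the sequential problem, which is why the dual quantity is a Wasserstein bias. We also use per-decision weighting (Precup et al., 2000), mixture weights (Veach and Guibas, 1995), and the performance difference identity (Kakade and Langford, 2002). Proposition 2 adapts the argument of Robins and Ritov (1997).

## 4 Minimax error of a replay buffer

### 4.1 Problem setup

Fix $\rho_0,T,\pi$ and $\pi^1,\dots,\pi^N$, all known to the estimator. Assumption (L) does not prevent a state from recording its past. We therefore define
$$\mathcal R=\inf_{\hat J}\ \sup\ \mathbb E|\hat J-J|,$$
where the supremum is over all reward laws on the unrolled MDP that satisfy (L). This class includes the reward laws of the original MDP that satisfy (L).

### 4.2 Policy evaluation error

**Theorem 1.** *Let $\mathcal E=\inf_w\{B(w)+S(w)\}$, with the infimum over admissible weights. For all dynamics, target policies, behavior policies and $N$,*
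$$\frac{1-\gamma}{16}\,\mathcal E\ \le\ \mathcal R\ \le\ \mathcal E .$$

**Interpretation.** In this class, no estimator improves on reweighted replay by more than a factor $16/(1-\gamma)$. This includes nonlinear estimators and those that extrapolate with negative weights. Moreover, admissible weights depend on what happened in an episode and not on its index. Once the policies are known, age is not needed to choose the weights.

The best weights may depend on the dynamics. In the next section we give explicit weights that do not.

## 5 Deterministic actors with exploration noise

Let $\pi$ be deterministic, and let $\omega_d$ be the volume of the unit ball. Fix $p,\varrho>0$ with $p\omega_d\varrho^d\le1$. We require the following of each behavior policy $\mu$:

**(E)** For every $s$, the law $\mu(\cdot|s)$ has a density that is at least $p$ on the ball $\{|a-\pi(s)|\le\varrho\}\subset\mathcal A$.

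Put $\lambda=\log(1/\gamma)$ and $\sigma=(p\,\omega_d\,d!)^{-1/d}$, and define
$$\Psi(n)=L\sigma\sqrt{\frac{2d\log n}{\gamma\lambda}}\ \exp\Big(-1-\sqrt{\frac{2\lambda\log n}{d}}\Big).$$
In all limits, $d,\gamma,L,r^{\max},p,\varrho$ are fixed.

### 5.1 The exact rate

The dynamics are now unknown, and each $\pi^e$ may depend on earlier episodes. The target $\pi$ is fixed in advance. The estimator sees $\pi$, the trajectories, and the logged densities $\pi^e(a_i^e|s_i^e)$. Let $\mathcal R_N$ be the minimax expected absolute error over all MDPs and policies satisfying (L) and (E).

**Theorem 2.** *As $N\to\infty$,*
$$\mathcal R_N=(1+o(1))\,\Psi(N).$$
*The lower bound holds even with known deterministic dynamics, deterministic rewards, a bounded action set and a single known behavior policy.*

The optimal estimator reads only the first $O(\sqrt{\log N})$ steps of each episode.

**Corollary 1.** *Suppose the behavior policies are Gaussian with covariance $\tau^2I$ and means within $\Delta$ of $\pi(s)$. Then the minimax error is $(1+o(1))\Psi(N)$ with $p=p_0\exp(-\Delta^2/(2\tau^2))$, where $p_0$ is the peak Gaussian density.*

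**Discussion.** Consider the discounted deviation $L\sum_i\gamma^i|a_i-\pi(s_i)|$ of an episode. The Wasserstein bias is its mean. In the hardest instances, the minimax error is essentially its $1/N$-quantile.

Corollary 1 also gives a reason to emphasize recent experience. Staleness multiplies the error by $\exp(\Delta^2/(2d\tau^2))$. By contrast, keeping only a fraction $\exp(-o(\sqrt{\log N}))$ of the buffer does not change even the leading constant.

### 5.2 A Bellman-error bound without bias

Let $\mu$ be a stationary policy with normalized discounted occupancy measure $D$. By Lemma 1 of Fan and Ramadge and its weighted version, every weighted buffer has the occupancy measure of such a policy. That policy is a statewise mixture of the $\pi^e$, so it inherits (E).

Let $\hat Q$ take values in $[0,Q^{\max}]$ and be $L$-Lipschitz in the action. Suppose that $\mathbb E_D|\hat Q-\mathcal B^\pi\hat Q|\le\epsilon$. The population form of their theorem is
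$$\mathbb E_{s\sim\rho_0,\,a\sim\mu}\,|\hat Q(s,a)-Q^\pi(s,a)|\ \le\ \frac{\epsilon+2L\,\mathbb E_DW_1(\pi,\mu)}{1-\gamma}.\tag{1}$$

**Theorem 3.** *Under (L) and (E), the supremum of the left side of (1) over all such MDPs, policies and critics is*
$$\big(2\gamma^{1-1/d}+o(1)\big)\,\Psi(1/\epsilon)\qquad\text{as }\epsilon\to0 .$$

Thus the population Bellman error alone controls the evaluation error, uniformly over MDPs. However, no bound of the form $C\epsilon^\alpha$ with $\alpha>0$ holds.

### 5.3 When the bias is real

**Proposition 1 (moderate buffers).** *Let every episode play $\pi(s)$ plus independent $\mathcal N(0,\tau^2I)$ noise, and let $W$ be the mean norm of the noise. For every $\delta\in(0,1)$ and every integer $H\ge1$ with $\gamma^H\ge2LW/r^{\max}$, the minimax error is at least*
$$(1-\delta)\,\frac{LW}{1-\gamma}\Big(1-\gamma^H-2\sqrt{\frac{(1-\gamma)\log(N/\delta)}{d}}\Big).$$

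When $LW\ll r^{\max}$ and $\log N\ll d/(1-\gamma)$, essentially all of the bias $LW/(1-\gamma)$ therefore remains.

**Proposition 2 (unknown densities).** *Suppose the behavior policy is Gaussian with covariance $\tau^2I$, where $8L\tau\sqrt d\le r^{\max}$. Its means are unknown and its densities are not logged, but it is known that $W_1(\pi,\mu)\le W:=\tau\sqrt{2d}$ at every state. For every $N$, the minimax error is at least $LW/(3(1-\gamma))$.*

## 6 Conclusion

Under Lipschitz continuity in the action, a Wasserstein bias and a sampling error describe the statistical limit of replay, provided that weights may follow the trajectory. For deterministic actors with logged exploration noise, the error vanishes at the exact rate $\Psi(N)$. For long horizons and moderate buffers, the bias of Fan and Ramadge is a real limitation of the data.

Two restrictions remain. Theorem 1 has a gap of one horizon factor. Theorems 1 and 2 also take the target to be fixed in advance. Theorem 3 applies to learned targets and critics, but it requires control of the population Bellman error.

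## References

- T. Armstrong and M. Kolesár (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*.
- L. Buşoniu, E. Páll and R. Munos (2018). Continuous-action planning for discounted infinite-horizon nonlinear optimal control with Lipschitz values. *Automatica*.
- D. Donoho (1994). Statistical estimation and optimal recovery. *Ann. Statist.*
- K. Fan (1953). Minimax theorems. *Proc. Natl. Acad. Sci.*
- T.-H. Fan and P. Ramadge (2021). Explaining off-policy actor-critic from a bias-variance perspective. arXiv:2110.02421.
- N. Jiang and L. Li (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
- S. Kakade and J. Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- N. Kallus and M. Uehara (2020). Doubly robust off-policy value and gradient estimation for deterministic policies. *NeurIPS*.
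- N. Kallus and A. Zhou (2018). Policy evaluation and optimization with continuous treatments. *AISTATS*.
- H. Lee et al. (2024). Kernel metric learning for in-sample off-policy evaluation of deterministic RL policies. arXiv:2405.18792.
- C. Ma, B. Zhu, J. Jiao and M. Wainwright (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory*.
- A. Mas (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.*
- M. Mehrabi and S. Wager (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.
- D. Precup, R. Sutton and S. Singh (2000). Eligibility traces for off-policy policy evaluation. *ICML*.
- J. Robins and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*
- Z. Tang, Y. Feng, N. Zhang, J. Peng and Q. Liu (2020). Off-policy interval estimation with Lipschitz value iteration. arXiv:2010.15392.
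- M. Uehara, J. Huang and N. Jiang (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.
- E. Veach and L. Guibas (1995). Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*.

## A Appendix

We use Le Cam's inequality in the following form. If two models have returns $J_0\pm t$ and their data laws have total variation distance $\mathrm{TV}$, then every estimator has expected error at least $t(1-\mathrm{TV})$ in one of them.

### A.1 Surrogate policies

**Proof of Lemma 1.** Let $G=\sum_i\gamma^iw_iR_i$, so that $\mathbb E\hat J_w=\mathbb E^DG$. Given $(x_i,a_i)$, the variables $R_i$ and $Q^\pi(s_i,a_i)-\gamma V^\pi(s_{i+1})$ have the same mean. Since $\mathbb E^Dw_i\le1$, we may rearrange the series to obtain
$$J-\mathbb E^DG=\sum_i\gamma^i\,\mathbb E^D\big[w_{i-1}V^\pi(s_i)-w_iQ^\pi(s_i,a_i)\big].$$
Both $Q^\pi(s_i,\cdot)$ and its negative belong to $\mathcal F$. Hence $|J-\mathbb E^DG|\le B(w)$.

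For $j\ge i$, admissibility gives $\mathbb E^D[w_j\mid x_i,a_i]\le w_i$. Therefore
$$\mathbb E^DG^2\le2(r^{\max})^2\sum_i\sum_{j\ge i}\gamma^{i+j}\,\mathbb E^Dw_iw_j\le2r^{\max}Q^{\max}\sum_i\gamma^{2i}\,\mathbb E^Dw_i^2.\tag{2}$$
By independence, $\operatorname{Var}\hat J_w\le\mathbb E^DG^2/N\le S(w)^2$. ∎

### A.2 Minimax error of a replay buffer

**Proof of Theorem 1.** Lemma 1, applied on the unrolled MDP, gives the upper bound. We prove the lower bound in three steps.

*Step 1: duality.* Consider the Hilbert space of sequences $u=(u_i(x_i,a_i))_i$ with $\|u\|^2=\sum_i\mathbb E^Du_i^2$. The set
$$U=\{u\ge0:\ \|u\|\le Q^{\max}/\kappa\}$$
is convex and weakly compact. For $u\in U$, put $w_i=\gamma^{-i}u_i$ and $w_{-1}=1$.

Let $\mathcal G$ be the convex set of sequences of bounded measurable functions $g_i(x_i,a)$ such that $g_i(x_i,\cdot)\in\mathcal F$, and $g_i=0$ for all large $i$. Define the state values and Bellman residuals of $g$ by
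$$\bar g_i(x_i)=\int g_i(x_i,a)\,\pi(da|s_i),\qquad b_i(x_i,a)=g_i(x_i,a)-\gamma\int\bar g_{i+1}(x_i,a,s')\,T(ds'|s_i,a).$$
Set
$$\Lambda(u,g)=\mathbb E\bar g_0-\langle u,b\rangle+\kappa\|u\|=\sum_i\gamma^i\,\mathbb E^D[w_{i-1}\bar g_i-w_ig_i]+S(w).$$

The supremum defining $\mathsf d$ can be taken over a fixed countable family $f_1=0,f_2,\dots$. Indeed, each set $\{f\in\mathcal F:f\ge-k\}$ is separable under locally uniform convergence, and dominated convergence applies. At every history with $i\le k$, let $g_i(x_i,\cdot)$ be the best of $f_1,\dots,f_k$. Monotone convergence in $k$ gives
$$\sup_g\Lambda(u,g)=B(w)+S(w).$$
This is infinite unless $w$ is admissible, because $\mathcal F$ contains all negative constants. Thus $\min_u\sup_g\Lambda\ge\mathcal E$.

The minimax theorem of K. Fan (1953) allows the order to be exchanged when one variable ranges over a compact convex set, the function is convex and lower semicontinuous in that variable, and it is concave in the other. These conditions hold in the weak topology, so
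$$\mathcal E\le\sup_g\min_u\Lambda=\sup_g\Big\{\mathbb E\bar g_0-Q^{\max}\big(\|b^+\|/\kappa-1\big)^+\Big\}.$$
Given $g$, let $c=\max(1,\|b^+\|/\kappa)$. Then $g/c\in\mathcal G$. Since $\bar g_0\le Q^{\max}$, we also have $\mathbb E\bar g_0/c\ge\mathbb E\bar g_0-Q^{\max}(c-1)$. Consequently, for each $\delta>0$ there is $g\in\mathcal G$ with
$$\|b^+\|\le\kappa,\qquad\mathbb E\bar g_0\ge\mathcal E-\delta .$$

*Step 2: pruning.* Step 1 does not control negative residuals. We remove them by shrinking subtrees. Put
$$m_i(x_i,a)=\gamma\iint g_{i+1}^+\big((x_i,a,s'),a'\big)\,\pi(da'|s')\,T(ds'|s_i,a)\ \ge0 .$$
Then $(g_i^+-m_i)^+\le b_i^+$. Along a history, define
$$c_0=1,\qquad c_{i+1}=c_i\min\Big(1,\frac{g_i^+(x_i,a_i)}{m_i(x_i,a_i)}\Big),\qquad\tilde g_i=c_i\,g_i^+,$$
where the minimum is $1$ if $m_i=0$.

The factor $c_i\in[0,1]$ does not depend on $a_i$, so $\tilde g_i$ is still $L$-Lipschitz in the action. The factor $c_{i+1}$ does not depend on $s_{i+1}$, so the residual of $\tilde g$ is
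$$\tilde b_i=c_ig_i^+-c_{i+1}m_i=c_i(g_i^+-m_i)^+ .$$
Thus $0\le\tilde b_i\le Q^{\max}$, $\|\tilde b\|\le\kappa$, and $\tilde g_0\ge g_0$.

*Step 3: testing.* Consider two models with rewards in $\{0,r^{\max}\}$ and success probabilities $\frac12\pm\tilde b_i/(8Q^{\max})$. Their Q functions are $Q^{\max}/2\pm(1-\gamma)\tilde g/8$, so both satisfy (L). Their returns are $Q^{\max}/2\pm t$ with $t\ge(1-\gamma)(\mathcal E-\delta)/8$.

States and actions have the same law in both models. For $0\le z\le\frac14$, the Kullback–Leibler divergence between the Bernoulli laws with means $\frac12\pm z$ is at most $16z^2$. The divergence between the two buffers is therefore at most
$$\frac{N\|\tilde b\|^2}{4(Q^{\max})^2}\le\frac{1-\gamma}{2}.$$
Pinsker's inequality gives $\mathrm{TV}\le\frac12$. Apply Le Cam's inequality and let $\delta\to0$. ∎

### A.3 The discounted tube

The remaining upper and lower bounds use the same set,
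$$K(h,H)=\Big\{\xi\in(\mathbb R^d)^H:\ L\sum_{i<H}\gamma^i|\xi_i|\le h\Big\},\qquad F=p^H\operatorname{vol}K(h,H).$$

**Lemma 2 (volume).** *Fix $c>0$. Let $h=c\Psi(n)$ and $y=\sqrt{2\lambda\log n/d}$. If $\gamma^H/h$ stays between two positive constants as $n\to\infty$, then*
$$\log(nF)=\frac{dy}{\lambda}\log c+O(\log^2y).$$

*Proof.* For any norm on $\mathbb R^k$, the integral of $\exp(-\|\xi\|)$ equals $k!$ times the volume of the unit ball. Applying this to the norm that defines $K$ gives
$$F=\Big(\frac h{L\sigma}\Big)^{dH}\,\frac{\gamma^{-dH(H-1)/2}}{(dH)!}.$$
By the definition of $\Psi$,
$$\log\frac{h}{L\sigma}=\log c-1+\frac\lambda2+\log\frac{dy}\lambda-y .$$
In particular, $\lambda H=y+O(\log y)$. Stirling's formula and $\log n=dy^2/(2\lambda)$ now give
$$\log(nF)=dH\log c+\frac d{2\lambda}(y-\lambda H)^2+dH\log\frac y{\lambda H}+O(\log H),$$
which proves the claim. ∎

**Lemma 3 (surrogate noise).** *Fix $\delta>0$. There is a constant $C$ with the following property. For every small $h$, there are integers $H\le H'\le H+C$ with $1/C\le\gamma^H/h\le C$, and a random vector $(\xi_0,\dots,\xi_{H'-1})$ with all $|\xi_i|\le\varrho$, such that*
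$$L\sum_{i<H'}\gamma^i|\xi_i|+Q^{\max}\gamma^{H'}\le(1+\delta)h,\tag{3}$$
*and the density $q_i$ of $(\xi_0,\dots,\xi_i)$ satisfies*
$$q_i/p^{\,i+1}\le C\gamma^{2(H-i)}/F\qquad(i<H').\tag{4}$$

*Proof.* Let $\varrho_0=\gamma^{2/d}\varrho$, so that $p\omega_d\varrho_0^d\le\gamma^2$. Take the largest $H$ with $h\gamma^{-H}\le L\varrho_0$, and draw the first $H$ coordinates uniformly from $K(h,H)$. Each has norm at most $\varrho_0$. Integrating out the later coordinates gives, for $i<H$,
$$\frac{q_i}{p^{\,i+1}}\le\frac{(p\omega_d\varrho_0^d)^{H-i-1}}F\le\frac{\gamma^{2(H-i-1)}}F .$$

Append $k$ independent coordinates, uniform on a ball of radius $\varrho_1\le\varrho$, and put $H'=H+k$. The left side of (3) is then at most
$$h+\gamma^H\Big(\frac{L\varrho_1}{1-\gamma}+Q^{\max}\gamma^k\Big).$$
Since $\gamma^H=O(h)$, we can choose $\varrho_1$ and $k$ independently of $h$ so that (3) holds. The appended coordinates multiply the density bound by a constant, which proves (4). ∎

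**Lemma 4 (hard pair).** *Let $0<h\le\gamma^HQ^{\max}/2$ and $\pi\equiv0$. There are two deterministic MDPs that satisfy (L), share their dynamics, and have returns $Q^{\max}/2\pm h$. Their rewards differ only at steps $i\ge H$ of trajectories whose first $H$ actions lie in $K(h,H)$.*

*Proof.* The state is $(i,z)$, where $i$ counts steps, and it starts at $(0,0)$. For $i<H$, action $a$ increases $z$ by $L\gamma^i|a|$. Afterwards $z$ is constant. Set
$$r^\pm\big((i,z),a\big)=\frac{r^{\max}}2\pm(1-\gamma)\gamma^{-H}(h-z)^+\,\mathbf 1(i\ge H).$$
These rewards lie in $[0,r^{\max}]$. For $i\ge H$, the Q functions do not depend on $a$. For $i<H$, they are
$$Q^\pm\big((i,z),a\big)=\frac{Q^{\max}}2\pm\gamma^{-i}\big(h-z-L\gamma^i|a|\big)^+ ,$$
which are $L$-Lipschitz in $a$. ∎

### A.4 The exact rates

**Proof of Theorem 2.**

*Upper bound.* Fix $c>1$ and $\delta>0$, and apply Lemma 3 with $h=c\Psi(N)$. The surrogate draws $\xi$ independently of the environment, plays $a_i=\pi(s_i)+\xi_i$ for $i<H'$, and then stops. Its return $J'$ satisfies
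$$J'-J=\sum_{i<H'}\gamma^i\,\mathbb E\big[Q^\pi(s_i,a_i)-V^\pi(s_i)\big]-\gamma^{H'}\,\mathbb EV^\pi(s_{H'}).$$
By (L) and (3), $|J'-J|\le(1+\delta)h$.

By (E), the surrogate's likelihood ratio to $\pi^e$ through step $i$ exists and equals
$$w_i^e=\frac{q_i\big(a_0^e-\pi(s_0^e),\dots,a_i^e-\pi(s_i^e)\big)}{\prod_{j\le i}\pi^e(a_j^e|s_j^e)}.$$
It can be computed from the observed data. Let $G^e=\sum_{i<H'}\gamma^iw_i^eR_i^e$ and $\hat J=N^{-1}\sum_eG^e$.

Conditionally on the earlier episodes, $G^e$ has mean $J'$ and each $w_i^e$ has mean one. Also $\gamma^{2i}w_i^e=O(h^2/F)$ by (4). Inequality (2), applied to the single policy $\pi^e$, bounds the conditional second moment of $G^e$ by $O(Hh^2/F)$. The variables $G^e-J'$ are martingale differences, so
$$\mathbb E(\hat J-J')^2=O\Big(\frac{Hh^2}{NF}\Big)=o(h^2).$$
The last equality uses Lemma 2, $H=O(y)$ and $c>1$. All constants are uniform over the class. Now let $c\downarrow1$ and $\delta\downarrow0$.

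*Lower bound.* Let $\mathcal A$ be the centered ball of volume $1/p$, and let all behavior policies be uniform on it. Fix $c<1$ and $h=c\Psi(N)$. Take the largest $H$ with
$$h\gamma^{-H}\le\min(L\varrho,\,Q^{\max}/2).\tag{5}$$
The two MDPs of Lemma 4 produce identical buffers unless the first $H$ actions of some episode lie in $K(h,H)$. This has probability at most $NF$, which tends to zero by Lemma 2. Hence $\mathcal R_N\ge(1-o(1))h$. Let $c\uparrow1$. ∎

**Proof of Corollary 1.** Fix $\delta>0$. For small $\varrho$, condition (E) holds with $(1-\delta)p$ in place of $p$, so the upper bound above applies. For the lower bound, center the Gaussian at distance $\Delta$ from the target action $0$. For small $\varrho$, its density on $\{|a|\le\varrho\}$ is at most $(1+\delta)p$. By (5), every coordinate of the tube lies in this ball, so the lower bound above applies with $(1+\delta)p$. Since $\Psi$ is proportional to $p^{-1/d}$, letting $\delta\to0$ finishes the proof. ∎

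**Proof of Theorem 3.** Put $h=c\Psi(1/\epsilon)$. Lemma 2 with $n=1/\epsilon$, together with $\log h=-y+O(\log y)$, gives
$$\log\frac{hF}\epsilon=y\Big(\frac d\lambda\log c-1\Big)+o(y).\tag{6}$$
This tends to $+\infty$ if $c>\gamma^{-1/d}$, and to $-\infty$ if $c<\gamma^{-1/d}$.

*Upper bound.* Take $c>\gamma^{-1/d}$. Write $g=\hat Q-Q^\pi$, $b=\hat Q-\mathcal B^\pi\hat Q$ and $v(s)=|g(s,\pi(s))|$. The Bellman equation and Lipschitz continuity give
$$|g(s,a)|\le|b(s,a)|+\gamma\,\mathbb E_{s'\sim T(\cdot|s,a)}v(s'),\qquad v(s)\le|g(s,a)|+2L|a-\pi(s)| .$$
Play the first action with $\mu$, and then run the surrogate from Lemma 3. By (4), all its likelihood ratios to $\mu$ are $O(1/F)$. Iterating the two inequalities and using (3) yields
$$\mathbb E_{\rho_0,\mu}|g|\le2\gamma(1+\delta)h+O(1/F)\sum_{i\ge0}\gamma^i\,\mathbb E^\mu|b(s_i,a_i)| .$$
The sum is at most $\epsilon/(1-\gamma)$, so the last term is $o(h)$ by (6). Let $c\downarrow\gamma^{-1/d}$ and $\delta\downarrow0$.

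*Lower bound.* Take $c<\gamma^{-1/d}$. Use the uniform behavior policy from the proof of Theorem 2, and choose $H$ by (5). Prepend to both MDPs of Lemma 4 an initial state that has reward $r^{\max}/2$ and leads to $(0,0)$ under every action. Let the true reward be $r^-$, and take $\hat Q=Q^+$.

The initial error is $2\gamma h$. The Bellman residual is $r^+-r^-\ge0$, whose mean under $D$ is at most $r^{\max}\gamma^{H+1}F=O(hF)$. By (6), this is eventually smaller than $\epsilon$. Let $c\uparrow\gamma^{-1/d}$. ∎

### A.5 When the bias is real

**Proof of Proposition 1.** Let $h$ be the stated bound divided by $1-\delta$. We may assume $h>0$. Then $h\le LW/(1-\gamma)\le\gamma^HQ^{\max}/2$, so Lemma 4 applies.

The function $\sum_{i<H}\gamma^i|\xi_i|$ of the noise has mean $W(1-\gamma^H)/(1-\gamma)$ and is $(1-\gamma)^{-1/2}$-Lipschitz. By Gaussian concentration, it falls at least $t$ below its mean with probability at most $\exp(-(1-\gamma)t^2/(2\tau^2))$. Also $W^2\ge d\tau^2/2$, because $|\xi_i|\ge\|\xi_i\|_1/\sqrt d$. Take
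$$t=2W\sqrt{\frac{\log(N/\delta)}{d(1-\gamma)}} .$$
Then each episode lies in $K(h,H)$ with probability at most $\delta/N$. Hence $\mathrm{TV}\le\delta$, and Le Cam's inequality applies. ∎

**Proof of Proposition 2.** Take $\pi\equiv0$. At step $i$ the state is $(i,j)$, where $j$ is uniform on $\{1,\dots,m\}$ and independent of the past. Each state with $i<H$ has an unknown label $\theta(s)\in\{0,1\}^d$. At such a state, the behavior policy is $\mathcal N(\tau\theta(s),\tau^2I)$, and the reward takes values in $\{0,r^{\max}\}$ with mean
$$r^\pm(s,a)=\frac{r^{\max}}2\pm\frac{4L\tau}{\sqrt d}\sum_{k=1}^d\big(\theta_k(s)-\ell(a_k)\big),\qquad\ell(t)=\frac1{1+\exp(\frac12-t/\tau)} .$$
Here $a_k$ is the $k$-th coordinate of $a$. For $i\ge H$, use centered noise and the reward $r^{\max}/2$.

The means lie in $[0,r^{\max}]$ by hypothesis. Assumption (L) holds because $|\ell'|\le1/(4\tau)$ and the transitions ignore the action. Moreover $\mathbb E|a|^2\le2d\tau^2$, so the mismatch is at most $W$.

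Give the labels independent uniform priors. Except with probability $HN^2/m$, no labelled state is visited twice. At a newly visited state, Bayes' rule gives $\mathbb E[\theta_k\mid a]=\ell(a_k)$. Given the action, the reward is therefore a fair coin under either sign. Thus the two mixture laws of the data satisfy $\mathrm{TV}\le HN^2/m$.

As $m\to\infty$, the returns converge in $L^1$ under the prior to
$$\frac{Q^{\max}}2\pm4\Big(\frac12-\ell(0)\Big)L\tau\sqrt d\ \frac{1-\gamma^H}{1-\gamma}.$$
Apply Le Cam's inequality to the two mixtures, and let $m\to\infty$ and then $H\to\infty$. The claim follows from $4(\frac12-\ell(0))>0.48>\sqrt2/3$. ∎
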